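# Weighted Matroid Intersection with Õ(nr^{3/4} log W) Independence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let M₁ and M₂ be matroids on the same n elements, with integer weights between 1 and W, and let r be the largest size of a common independent set. We give a deterministic algorithm that finds a maximum weight common independent set with O(nr^{3/4} log² n log(nW)) independence queries. The best previous bound with logarithmic dependence on W was Õ(nr log W), and it used randomization. Up to logarithmic factors, our bound equals the best known randomized bound for the unweighted problem. It also improves the best known deterministic unweighted bound, Õ(nr^{5/6}). With rank oracles we need O(n√r log² n log(nW)) queries, which again matches the unweighted bound up to logarithmic factors. These bounds count oracle queries; the remaining computation takes polynomial time.

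## 1 Introduction

We are given two matroids M₁ and M₂ on a ground set E, together with weights w : E → {1, …, W}. A *common independent set* is a subset of E that is independent in both matroids, and we want one of largest total weight. Let n = |E|, and let r ≥ 1 be the largest size of a common independent set.

The matroids are accessed through oracles. An *independence query* asks whether a set is independent, and a *rank query* asks for its rank. We measure an algorithm by its number of queries. The notation Õ hides powers of log n.

Matroid intersection, introduced by Edmonds [7], includes bipartite matching, branchings and the packing of spanning trees. For the unweighted problem, Blikstad, van den Brand, Mukhopadhyay and Nanongkai [2] showed that a subquadratic number of independence queries suffices. Blikstad [1] then obtained Õ(nr^{3/4}) queries with randomization and Õ(nr^{5/6}) without it. The weighted problem has stayed quadratic when r = Θ(n) and W is a large polynomial in n. The best bound we know of is the recent randomized Õ(nr log W) of Ene and Nguyen [8]. Table 1 lists these results.

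| Oracle | Maximum cardinality | Maximum weight |
|---|---|---|
| Independence | O(nr^{3/2}) [4] | O(Wnr^{3/2}) [12] |
| | Õ(nr) [3, 18] | Õ(n² log W) [17] |
| | Õ(nr^{5/6}) [1] | Õ(nr log W), randomized [8] |
| | Õ(nr^{3/4}), randomized [1] | |
| | **Õ(nr^{3/4}), deterministic, this work** | **Õ(nr^{3/4} log W), deterministic, this work** |
| Rank | Õ(n√r) [3] | Õ(nr^{3/4} log W) [22] |
| | | **Õ(n√r log W), deterministic, this work** |

*Table 1: Query bounds for exact matroid intersection.*

One way to handle weights is to peel them off one unit at a time. Kao, Lam, Sung and Ting [15] reduced weighted bipartite matching to W cardinality problems in this way. Huang and Kavitha [13] did so for general graphs, and Huang, Kakimura and Kamiyama [12] for matroid intersection. These reductions make small weights cheap, and they raise the question of whether the factor W can be replaced by a logarithm.

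The other way is scaling, which has a logarithmic dependence on W but must adapt each unweighted technique separately. For matchings, scaling reached the classical O(m√n) cardinality bound up to a logarithmic factor [5]. For matroid intersection it has remained a polynomial factor behind, under both oracles.

### 1.1 Our Contributions and Technique

We close the gap under both oracles.

**Theorem 1.1.** *For weights in {1, …, W}, a maximum weight common independent set can be found deterministically, in polynomial time, with O(nr^{3/4} log² n log(nW)) independence queries.*

To our knowledge, this is the first subquadratic bound on independence queries for arbitrary polynomially bounded weights. As a deterministic bound it is new even for W = 1.

**Theorem 1.2.** *For weights in {1, …, W}, a maximum weight common independent set can be found deterministically, in polynomial time, with O(n√r log² n log(nW)) rank queries.*

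Both theorems extend to the heaviest or lightest common independent set of a prescribed size k ≤ r, for integer weights in [−W, W]. It suffices to truncate the matroids to rank k, negate the weights if necessary, and add 2nW to each weight. The theorems are not black-box reductions, and they do not cover non-bipartite matching.

The main difficulty is an asymmetry of the independence oracle. Given an element outside a base, binary search finds a base element that it can replace. Given an element of the base, finding a replacement may require trying every candidate. Unweighted algorithms limit the candidates by keeping breadth-first layers, but changes to the dual variables disturb those layers. We use two tools instead.

The first is a list of the elements in which every usable exchange points forward. An exchange can create many new exchanges. We show that these also point forward, provided that an element always takes the earliest partner available to it. One scan of the list therefore finds a whole augmenting path. The list is repaired with Õ(n) queries per path and Õ(1) queries per unit change of a dual variable.

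The second tool handles the last few paths, for which the dual changes are too large to make one unit at a time. We reduce a weighted shortest path search to Õ(n) *watches*. A watch must announce the first time that the search reaches a certain hidden set. We give a deterministic structure that uses Õ(√r) queries per watch, so a shortest augmenting path costs Õ(n√r) queries.

### 1.2 Related Work

The closest works are those of Ene and Nguyen [8] and Tu [22]. Like them, we use scaling and Frank's weight splitting [9]. Keeping two bases, adjusting prices, and finishing with shortest paths goes back to Fujishige and Zhang [10] and Shigeno and Iwata [21]. The buffer in Lemma 3.8 follows Tu.

Our division into three stages follows the unweighted algorithms of [1, 2]. Our first stage resembles the refinement step of [1], and the accounting in our second stage is modeled on Cunningham's [4]. The distinction between heavy and light elements comes from [2], where sampling gives a randomized Õ(n√r) bound for reachability. Binary search for exchanges is due to [3, 18].

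Goldberg and Tarjan [11] used a topologically sorted list with a move-to-front rule for minimum cost flows. Our rule for choosing a partner is related to the lexicographic rules of Schönsleben [20] and Lawler and Martel [16].

Approximate solutions to the weighted problem have also been studied; see [6, 12, 14, 19].

## 2 Our Method and Preliminaries

We first pass from independent sets to bases. We then describe the dual variables, two facts about exchanges, and the invariants of the algorithm.

**Padding.** A maximal common independent set can be found with 2n queries, and it has at least r/2 elements. Let r′ be twice its size. Add r′ dummy elements of weight 0. Call a set independent in the new Mᵢ if it has at most r′ elements and its original elements are independent in the old Mᵢ.

A query to a new matroid costs one query to the old one. The common bases are exactly the old common independent sets padded with dummies. From now on n and r denote the new ground set size and the new rank, which have grown by constant factors. We seek a maximum weight common base, and we already know one common base, namely the set of dummies.

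**States and exchanges.** A *state* consists of integer price functions p₁, p₂ on E and, for i = 1, 2, a base Bᵢ of Mᵢ of maximum pᵢ-price. Its *value* is D = p₁(B₁) + p₂(B₂). Every common base A satisfies

(2.1)  p₁(A) + p₂(A) ≤ D.

For v ∉ Bᵢ, let Cᵢ(v) be the set of z ∈ Bᵢ such that Bᵢ − z + v is a base. This is the fundamental circuit of v with v removed. We use two kinds of directed arcs.

- A *1-exchange* is a pair (u, v) with v ∉ B₁ and u ∈ C₁(v). Its *length* is p₁(u) − p₁(v). Performing it replaces B₁ by B₁ − u + v.
- A *2-exchange* is a pair (u, v) with u ∉ B₂ and v ∈ C₂(u). Its *length* is p₂(v) − p₂(u). Performing it replaces B₂ by B₂ + u − v.

A base has maximum price exactly when no single swap improves it. Thus the bases and prices form a state exactly when all lengths are nonnegative. An exchange of length 0 is *tight*, and performing it yields another state.

There are four types of elements.

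| Type | Belongs to | Entered by | Left by |
|---|---|---|---|
| inner | both bases | 2-exchanges | 1-exchanges |
| outer | neither base | 1-exchanges | 2-exchanges |
| surplus | B₁ only | none | both kinds |
| deficit | B₂ only | both kinds | none |

There are equally many surplus and deficit elements. If there are none, then B₁ = B₂.

**Proposition 2.1.** *Suppose that a tight i-exchange (a, b) is performed in a state, and let u, v ∉ {a, b}.*

*(i) If (u, v) becomes a tight i-exchange or ceases to be one, then (u, b) and (a, v) were tight i-exchanges beforehand.*

*(ii) Afterwards (b, v) is a tight i-exchange if and only if (a, v) was one beforehand.*

*Proof.* We treat i = 1. The case i = 2 follows by reversing the pairs. Write B and B′ = B − a + b for the old and new bases.

For (i), we have u ∈ B, v ∉ B and p₁(u) = p₁(v). If (a, v) is not an exchange, then the fundamental circuit of v avoids a, so it is the same for B and B′. If (u, b) is not an exchange, then b lies in the span of B − u, so B − u and B′ − u have the same span. In both cases the status of (u, v) is unchanged.

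Hence a change requires both pairs to be exchanges. Their lengths are nonnegative and sum to (p₁(u) − p₁(v)) + (p₁(a) − p₁(b)) = 0, so both are tight.

Part (ii) holds because B′ − b + v = B − a + v and p₁(a) = p₁(b). ∎

**Proposition 2.2.** *Let Z ⊆ Bᵢ and Y ⊆ E ∖ Bᵢ be ordered sets.*

*(i) For v ∉ Bᵢ, one independence query decides whether Z meets Cᵢ(v). If it does, O(log n) queries find the first element of Z in Cᵢ(v).*

*(ii) With O((|Y| + |Z|) log n) independence queries we can find, for every z ∈ Z, the first y ∈ Y with z ∈ Cᵢ(y), if there is one.*

*(iii) For a single z ∈ Bᵢ, the task in (ii) takes O(log n) rank queries.*

*Proof.* The set (Bᵢ ∖ Z) + v is independent exactly when Z meets Cᵢ(v). Binary search on prefixes gives (i). For (ii), go through Y in order and apply (i) repeatedly to each y, deleting from Z every element found. For (iii), the set (Bᵢ − z) ∪ Y has rank r exactly when a suitable y exists, so binary search applies again. ∎

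**The invariants.** The algorithm runs in scales, each with an integer weight function c. Define g = p₁ + p₂ − c. An exchange leaving u is *admissible* if it is a tight 1-exchange and g(u) = 1, or a tight 2-exchange and g(u) = 0.

We keep all elements in a list and use the following invariants.

(2.2)  g(e) ∈ {0, 1} for every element e.

(2.3)  g = 1 on inner elements, and g = 0 on outer and deficit elements.

(2.4)  If (u, v) is admissible, then u precedes v in the list.

Each scale has three stages. Invariant (2.2) holds throughout. Invariants (2.3) and (2.4) are needed only in the first two stages.

## 3 Our algorithm

Let ŵ = (r + 1)w, and let J be the least integer with 2^J > (r + 1)W. The scales use c = ⌊ŵ/2^j⌋ for j = J − 1, …, 0. Each scale ends with a state that satisfies (2.2) and has B₁ = B₂. For j = J, the dummy base with zero prices is such a state.

**Starting a scale.** Let A be the common base from the previous scale, and let q₁, q₂ be its prices. Writing χ_A for the indicator function of A, set

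p₁ = 2q₁ + χ_A,  p₂ = c − 2q₁,  B₁ = A.

Compute B₂ by the greedy algorithm. Form the list with all outer elements first.

Denote these initial prices by p₁⁰ and p₂⁰. The *level* of e is λ(e) = p₁⁰(e) − p₁(e). The first two stages each use an integer *cap* L. An element is *frozen* if λ(e) ≥ L. It is *active* if it is a surplus element and is not frozen.

**The two operations.** To *flip* u, decrease p₁(u) by one if g(u) = 1, and increase p₂(u) by one if g(u) = 0. The following operations are applied only to unfrozen elements.

- **Relabel(u)** requires that u is not a deficit element and that no admissible exchange leaves u. Flip u once if it is a surplus element, and twice otherwise. Move u to the front of the list.
- **Push(a)** requires that a is active and that some admissible exchange leaves a. Perform the admissible exchange (a, b) for which b comes first in the list. Flip a and move it to the front. If b was a deficit element and is now inner, flip b as well.

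**Stage 1.** Set L = ⌈√r⌉. While there are more than r^{3/4} active elements, run the following *sweep*.

1. For each active element with g = 0, push it if possible and relabel it otherwise. All active elements now have g = 1. Let S be the set of these elements.
2. Visit the elements now outside B₁, in their present list order. On visiting y, do the following.
   - If y is outer, is unfrozen, and is left by no admissible exchange, relabel it.
   - Otherwise, if some a ∈ S has an admissible exchange to y, push a and delete it from S. If y is then active, push y.
3. Relabel every element remaining in S.

Lemma 3.3 shows that the push of a in step 2 goes to y.

**Stage 2.** Raise the cap to L = ⌈r^{3/4} log₂ n⌉. While there is an active element, run a *repair* and then a *walk*.

A repair starts with U = E and makes passes until U is empty. A pass examines each element of U once, from back to front in the order they have when the pass begins. If the examined element is a deficit element, is frozen, or is left by an admissible exchange, we *keep* it, which means that we delete it from U. Otherwise we relabel it.

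A walk chooses an active element, if one remains, and pushes it. If its partner becomes active, the walk pushes that partner, and it continues in this way.

**Stage 3.** Discard the list and the cap. While a surplus element remains, run the following *augmentation*.

1. In the digraph of all exchanges, let d(e) be the distance from the set of surplus elements to e. Find a path P from a surplus element to a deficit element that has minimum length δ and, subject to this, the fewest arcs.
2. Let π(e) = min{d(e), δ}. Add π to p₁ and subtract π from p₂.
3. Perform the exchanges of P in order.

### 3.1 Correctness of our algorithm

We first show that the operations preserve the invariants. We then bound the number of sweeps, walks and augmentations.

**Lemma 3.1.** *A scale starts in a state satisfying (2.2)–(2.4), and both operations preserve this property. A push from a to b does not change the admissible exchanges leaving any element behind b. If b becomes a surplus element, it does not change those leaving b either.*

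*Proof.* Initially g = χ_A, which gives (2.2) and (2.3). Since A has maximum q₁-price, every 1-exchange has length at least 1. Every admissible exchange therefore goes from an outer element to an element of B₂, which gives (2.4).

Consider Relabel(u). The first flip shortens the 1-exchanges leaving u if g(u) = 1, and the 2-exchanges leaving u if g(u) = 0. None of these was tight, so all lengths remain nonnegative. If u is inner or outer, the second flip restores g(u) and lengthens every exchange entering u. If u is a surplus element, no exchange enters it. In all cases no tight exchange enters u afterwards. Only exchanges at u have changed, so moving u to the front preserves (2.4).

Now consider a push along an i-exchange (a, b).

- If i = 1, then a becomes outer, and its flip gives g(a) = 0. The element b changes from outer to surplus, or from deficit to inner. In the latter case its flip gives g(b) = 1 and only lengthens exchanges.
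- If i = 2, then a becomes inner, and its flip gives g(a) = 1. The element b changes from inner to surplus, or from deficit to outer. In the latter case g(b) = 0 already.

The flip of a lengthens every exchange entering a and changes no other length. Thus we have a state satisfying (2.2) and (2.3). No tight exchange enters a, so all exchanges at a respect (2.4).

Next consider the remaining exchanges at b. If b is now a surplus element, none enters it. The admissible exchanges leaving it are then of the kind other than i, and they are unchanged.

If instead b was a deficit element, the exchanges now entering it are of the other kind, and none has been shortened. The admissible exchanges leaving it are i-exchanges. By Proposition 2.1(ii) their heads were available to a, so they lie behind b.

Finally, suppose that a pair (u, v) with u, v ∉ {a, b} gains or loses admissibility. By Proposition 2.1(i), both (u, b) and (a, v) were admissible. Invariant (2.4) puts u before b, and the choice of b puts b before v. This proves (2.4). It also shows that the admissible exchanges leaving elements behind b are unchanged. ∎

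**Lemma 3.2.** *After any sequence of operations from the start of a scale,*

Σ_{e ∈ B₁∖B₂} λ(e) ≤ 5r  *and*  D ≤ c(A) + 5r.

*If the cap is L and has never been larger, then at most 5r/L surplus elements are frozen, and at most n(2L + 1) operations have been applied.*

*Proof.* By (2.2) for the previous scale, the function p₂⁰ − 2q₂ = c − 2(q₁ + q₂) takes values in [−2, 1]. Since A has maximum q₂-price, every base B of M₂ satisfies p₂⁰(B) ≤ p₂⁰(A) + 3r. Also A has maximum p₁⁰-price. Hence the current bases satisfy

p₁⁰(B₁) + p₂⁰(B₂) ≤ p₁⁰(A) + p₂⁰(A) + 3r = c(A) + 4r.

Invariant (2.2) gives p₂ ≤ p₂⁰ + λ + 1. No operation creates a deficit element, and no element is flipped while it is one. Thus λ = 0 on B₂ ∖ B₁. Together with (2.1), these facts give

c(A) ≤ D ≤ c(A) + 5r − λ(B₁) + λ(B₂) = c(A) + 5r − λ(B₁ ∖ B₂).

Both inequalities follow, and so does the bound on frozen surplus elements.

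An operation raises the level of its unfrozen element by at most one and changes no other level. So levels never exceed L. The flips of an element alternate between p₁ and p₂, so it is flipped at most 2L + 1 times. Every operation includes a flip. ∎

**Lemma 3.3.** *Every operation in a sweep is legal, and the push of a in step 2 goes to y. Stage 1 makes O(r^{3/4}) sweeps and leaves O(r^{3/4}) surplus elements.*

*Proof.* During step 2, let Y be the set of elements whose visit has not been completed. We claim that every admissible exchange leaving S ends in Y. This holds at first, because these exchanges are 1-exchanges and Y = E ∖ B₁.

Suppose that the claim holds when y is visited. No element of Y has moved, so y is the first of them in the list. Hence, if a ∈ S has an admissible exchange to y, its push goes to y.

After that push, y belongs to B₁ and no tight exchange enters a. By Proposition 2.1(i), any new admissible exchange leaving S ends at an element that was available to a, and thus in Y − y.

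If y is now active, then it was outer and unfrozen. Since it was not relabeled, an admissible exchange left it, and this exchange survives by Lemma 3.1. So the push of y is legal. That push changes neither B₁ nor p₁.

In the remaining cases, either y is relabeled and no tight exchange enters it, or no admissible exchange from S entered it to begin with. This proves the claim. At the end of step 2 we have Y = ∅, so step 3 is legal.

To count sweeps, let

Φ = p₂(B₂) − p₁(B₁) − (number of active elements).

No operation decreases Φ. Suppose that a sweep starts with k active elements. Step 1 increases Φ by at least k − |S|. Each member of S then contributes at least one more unit, in one of three ways.

- It is pushed to an element that does not become active, which lowers the number of active elements.
- Its partner y is pushed in turn, and the flip of y raises p₂(B₂).
- It is relabeled, which lowers p₁(B₁).

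So the sweep increases Φ by at least k.

Over the stage, each p₁-price falls by at most L and each p₂-price rises by at most L + 1. Since both bases always have maximum price, Φ grows by at most r(2L + 2) = O(r^{3/2}). There are therefore O(r^{3/4}) sweeps. At the end, at most r^{3/4} surplus elements are active and at most 5√r are frozen. ∎

**Lemma 3.4.** *Stage 2 makes O(r^{3/4}) repairs and walks, and it leaves at most 5r^{1/4}/log₂ n surplus elements.*

*Proof.* A repair terminates because the number of operations is bounded. It does not change the bases. When it examines u, the elements behind u are exactly those already kept, since relabeled elements move to the front. By (2.4), any admissible exchange leaving u ends at a kept element. The prices of kept elements do not change again in the repair. So, when the repair ends, an admissible exchange leaves every element that is neither frozen nor a deficit element.

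By Lemma 3.1, each push of a walk preserves this property for the new surplus element and for everything behind it. The walk thus moves forward through the list until it reaches a deficit element or a frozen element. Either outcome lowers the number of active elements.

This number starts at O(r^{3/4}) by Lemma 3.3 and never increases during the stage. When it reaches zero, Lemma 3.2 bounds the number of surplus elements. ∎

**Lemma 3.5.** *In each augmentation the path P exists and δ ≤ 5r. The result is a state with the same function p₁ + p₂ and one surplus element fewer.*

*Proof.* Let R be the set of elements reachable from the surplus elements. No exchange leaves R. Hence B₁ ∖ R spans E ∖ R in M₁, and B₂ ∩ R spans R in M₂. It follows that

r = |A| ≤ |B₁ ∖ R| + |B₂ ∩ R|.

If R contained no deficit element, then B₂ ∩ R would be a proper subset of B₁ ∩ R, and the right side would be less than r. So P exists.

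The price change adds π(u) − π(v) to the length of each exchange (u, v). By the triangle inequality all lengths stay nonnegative, and the exchanges on P become tight.

We have π = 0 on surplus elements and π = δ on deficit elements, so D falls by at least δ. In particular, D never increases in Stage 3. By Lemma 3.2 and (2.1) it stays between c(A) and c(A) + 5r. Thus δ ≤ 5r.

After the price change, no tight exchange skips forward along P. Such an exchange would have given a path of length δ with fewer arcs.

The interior elements of P are inner or outer, so the two kinds of exchange alternate along P. Let (a₁, b₁), …, (a_h, b_h) be its i-exchanges in order; they are pairwise disjoint. No pair (a₁, b_k) with k > 1 is a tight i-exchange. By Proposition 2.1(i), performing (a₁, b₁) therefore does not change which pairs (a_j, b_k) with j, k > 1 are tight i-exchanges. By induction, all these exchanges can be performed in order.

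Each interior element of P changes its membership in both bases, and each end changes its membership in one. Exactly one surplus element disappears. ∎

**Theorem 3.1.** *The algorithm returns a maximum weight common base.*

*Proof.* By the preceding lemmas, each scale ends in a state satisfying (2.2) with B₁ = B₂. Let B be this base in the last scale. By (2.1) and (2.2), every common base B′ satisfies

ŵ(B′) ≤ D ≤ ŵ(B) + r.

Both weights are multiples of r + 1, so ŵ(B′) ≤ ŵ(B). ∎

### 3.2 Implementation

It remains to count queries. We begin with the first two stages.

**Lemma 3.6.** *A sweep or a walk takes O(n log n) independence queries. A repair with k relabels takes O((n + k) log n) independence queries.*

*Proof.* The prices tell us which pairs would be tight if they were exchanges. Proposition 2.2(i) therefore finds the first admissible 2-exchange leaving a given element. It also finds an admissible 1-exchange from S to a given y. A sweep makes O(n) such searches.

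A walk finds its 2-exchanges in the same way. To find the first admissible 1-exchange leaving a, it tests the elements behind a one at a time until it succeeds. The stretches of the list that it scans are disjoint, so these tests take O(n) queries in total.

In a repair, an element with g = 0 is examined with one query. For elements with g = 1 we maintain two pieces of information.

First, for each u ∈ U ∩ B₁ we store the largest value of p₁(v) over all 1-exchanges (u, v) such that v was kept in an earlier pass. Call it β(u); initially β(u) = −∞. At the end of a pass we update β by Proposition 2.2(ii). Here Z = U ∩ B₁, and Y consists of the newly kept elements outside B₁, in decreasing order of p₁.

Second, whenever an element v ∉ B₁ is kept, we mark every u ∈ U ∩ B₁ that is unmarked, has not yet been examined in this pass, and has a tight 1-exchange to v. By Proposition 2.2(i), this takes one query plus O(log n) queries per new mark. Marks are erased after each pass.

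When u is examined, every admissible exchange leaving it ends at a kept element. So if g(u) = 1, such an exchange exists exactly when u is marked or β(u) = p₁(u).

A pass thus takes O(log n) queries per examined element. Each examined element is either kept or relabeled, which gives the bound. ∎

**Watches.** For Stage 3 we solve the following abstract problem. The elements of a set X, with |X| ≤ r, are *settled* one at a time in an arbitrary order. Between these events, *watches* may be posted. A watch is a hidden set N of currently unsettled elements. A *probe* of N asks whether N meets a subset of X of our choice. The watch is *live* until one of its elements is settled, and at that moment it must be reported.

**Lemma 3.7.** *If at most m ≥ 2 watches are posted, they can all be reported deterministically with O(m√r log m log r + r^{3/2}) probes.*

*Proof.* Let s = ⌈√r⌉. We use tiers numbered 0, 1, …, ⌈log₂ m⌉. A new watch joins the highest tier and may later join lower tiers as well. It leaves all tiers when it is reported.

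In each tier j ≥ 1, a watch *records* up to 2s of its elements. It is *full* in that tier once it has 2s records there. The *load* of x is the number of live watches that have recorded x in the tier. The tier also has a set F_j of *light* elements, initially X.

To *fill* a watch in tier j, repeat the following step while the watch is not full and contains an unrecorded element of F_j. Find such an element by binary search and record it. If its load reaches 2^j, remove it from F_j.

A watch is filled when it joins a tier j ≥ 1. When it becomes full in tier j, it also joins tier j − 1.

When an element x is settled, we do the following.

1. In each tier j ≥ 1 with x ∈ F_j, report the watches that have recorded x.
2. In every other tier, including tier 0, probe each live watch with {x} and report those that contain x.
3. After removing the reported watches, *refresh* each tier j ≥ 1 with x ∉ F_j. To do so, reset F_j to the set of elements of load below 2^j, and then fill every live watch of the tier.

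Between refreshes, F_j only shrinks. So whenever an element is about to be settled, each live watch of tier j that is not full has recorded all its elements in F_j. Now take a live watch containing x, and consider the lowest tier it belongs to. Either this is tier 0, or the watch is not full there. In both cases it is reported in step 1 or step 2.

Next we bound the sizes of the tiers. Loads in tier j never exceed 2^j. The number of its full live watches is therefore at most r·2^j/(2s) ≤ 2^{j−1}s. These are exactly the live watches of tier j − 1. The highest tier has at most m watches. Hence every tier j has at most 2^j·s live watches.

Suppose that x causes a refresh of tier j. Then x had load 2^j at the previous reset or at some later moment. (For the first refresh, take the start of the process as the previous reset.) The 2^j watches responsible were live at that moment, and all are reported before the new reset. Different refreshes are thus charged to disjoint sets of 2^j watches, so there are at most m/2^j refreshes.

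Apart from finding new records, a refresh and its preceding step 2 use O(2^j·s) probes. This amounts to O(ms) probes for the tier. The tier also receives at most m watches and makes at most 2ms records, each costing O(log r) probes. Finally, tier 0 uses at most s probes per settled element. Summing over the tiers proves the lemma. ∎

**Lemma 3.8.** *An augmentation takes O(n√r log³ n) independence queries, or O(n log² n) rank queries.*

*Proof.* Give an exchange of length ℓ the modified length ℓ′ = nℓ + 1, and let d′ denote modified distance from the surplus elements. A simple path has fewer than n arcs. Hence d = ⌊d′/n⌋, and a modified shortest path to the deficit elements is a valid choice of P. By Lemma 3.5, its modified length is less than Λ = n(5r + 1).

We run Dijkstra's algorithm with a clock t = 0, 1, 2, …. The surplus elements are settled at time 0. The *i-offer* to an unsettled element v is the minimum of d′(u) + ℓ′(u, v) over the i-exchanges with u settled. At time t we settle the elements that have an offer equal to t, and we store their predecessors. We stop at the first deficit element, which determines both P and π.

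For each kind of exchange, ℓ′(u, v) is a term depending on u plus a term depending on v. So a single ordering of the settled elements ranks their possible i-offers to every v.

*The 2-offers.* Each settled u ∉ B₂ enters a buffer. While there, it points to an unsettled element of C₂(u) of least p₂-price, if there is one. These pointers are recomputed whenever an element of B₂ is settled.

When the buffer has ⌈√r⌉ members, we empty it. In doing so we use Proposition 2.2(ii) to update, for every unsettled v ∈ B₂, its best offer from the elements that have left the buffer.

The stored offers and the pointers always reveal the smallest 2-offer. There are O(n + r^{3/2}) pointer computations, and the buffer is emptied O(n/√r) times. The total is O(n√r log n) queries.

*The 1-offers.* To *poll* an unsettled v ∉ B₁ at time t, compute its 1-offer by Proposition 2.2(i). Let κ be the smaller of this offer and Λ. If κ = t, settle v. Otherwise put σ = ⌈(κ − t)/2⌉, set the timer of v to t + σ, and post the watch

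{ u ∈ C₁(v) : u is unsettled and ℓ′(u, v) < σ }

on X = B₁. A probe of this watch is one independence query. While v is unsettled, we poll it at time 0, when the clock reaches its current timer, and when its latest watch is reported. Reports of its older watches are ignored.

The elements settled before a poll make offers of at least κ ≥ t + σ. Until the watch is reported, the elements settled after the poll also make offers of at least t + σ. So v is polled again no later than the time at which its 1-offer equals the clock. The search is therefore correct.

Let ρ = κ − t be the gap at a poll. If the timer causes the next poll, the new gap is at most ρ − σ. If the watch causes it, the new gap is at most σ − 1. Both quantities are at most ρ/2. Hence each element is polled O(log Λ) = O(log n) times.

The polls take O(n log² n) queries. By Lemma 3.7, the O(n log n) watches take O(n√r log³ n) queries.

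*Rank oracles.* With rank queries we use polls and timers separately for both kinds of offer. Proposition 2.2(iii) computes a 2-offer with O(log n) queries.

The watches can now be handled directly. When u is settled, use the prices to list the unsettled elements v for which ℓ′(u, v) would be less than the current σ of v. Proposition 2.2(i) or (iii) enumerates those for which (u, v) really is an exchange. This costs O(log n) queries, plus O(log n) for each element found. Each element found is polled, and there are O(n log n) polls. The total is O(n log² n) queries. ∎

**Theorem 3.2.** *A scale can be completed with O(nr^{3/4} log² n) independence queries, or with O(n√r log² n) rank queries.*

*Proof.* Starting the scale takes O(n) queries.

With independence oracles, Stage 1 takes O(nr^{3/4} log n) queries by Lemmas 3.3 and 3.6. Stage 2 has O(r^{3/4}) repairs and walks, and Lemma 3.2 bounds its relabels by O(nr^{3/4} log n). By Lemma 3.6 it takes O(nr^{3/4} log² n) queries. Stage 3 has at most 5r^{1/4}/log₂ n augmentations by Lemma 3.4. By Lemma 3.8 it also takes O(nr^{3/4} log² n) queries.

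With rank oracles, replace the first two stages by the following rule. Set L = ⌈√r⌉, and push or relabel any active element until none remains. By Proposition 2.2, each operation takes O(log n) queries. By Lemma 3.2, there are O(n√r) operations, and at most 5√r surplus elements remain. Lemmas 3.1 and 3.2 hold for any sequence of operations, so the proofs of Lemma 3.5 and Theorem 3.1 are unaffected. Stage 3 then takes O(n√r log² n) queries by Lemma 3.8. ∎

There are O(log(nW)) scales. All prices have O(log(nW)) bits, and every step is deterministic and takes polynomial time. Theorems 3.1 and 3.2 therefore prove Theorems 1.1 and 1.2.
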